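# Learning Mixtures of Bernoulli Templates under Dependent Switching with Sharp Separation Thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Barbu, Wu and Wu [1] proved a guarantee for two-round EM on mixtures of binary templates whose components are switched independently with probability $q$. For small $q$ and high dimension, they require any two templates to differ in a fraction $c>4q$ of the components, and they propose an extension to dependent switching. We show that in this extension the constant 4 can be attained and cannot be improved. Under an arbitrary unknown dependence, any number $k$ of equally weighted templates in dimension $n$ can be recovered exactly, in polynomial time from $O(k\ln(nk))$ examples, whenever $c>4q$. At $c=4q$, with $1/(2q)$ an integer, two disjoint sets of templates can generate the same distribution. Limited independence helps very little. For $r$-wise independent switching with any fixed $r\ge2$, the threshold is exactly $4q(1-2q)$ if $q\le1/4$, and $1/2$ otherwise. The lower bounds hold even when the switching law is known and the data are unlimited.

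## 1 Introduction

Guarantees for learning mixture models usually assume that the clusters are well separated. Such a condition may reflect a weakness of the algorithm or of its analysis, or it may be needed for the data to determine the clusters at all. Lower bounds are what tell these cases apart.

Dasgupta and Schulman [2] analyzed a two-round EM algorithm for Gaussian mixtures, and Barbu, Wu and Wu [1] carried the analysis over to Bernoulli templates. In their model, an example is one of $k$ vectors in $\{0,1\}^n$ with each component switched independently with probability $q$. For $q\le1/6$ and $n\to\infty$, their condition on the relative distance $c$ between templates reduces to $c>4q$. They list weaker separation and dependent switching as two directions for further work. Dependence is natural for the image features that motivate the model, since one local change of an object can alter many features together.

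Under independent switching, separation turned out to be unnecessary. De, Saks and Tang [3], improving on a line of work that includes [4], recover arbitrary templates in polynomial time at every fixed known noise level. Like the results on more general Bernoulli mixtures [5, 6], this relies on the product form of the noise.

The closest results that allow dependence concern clusters with covariance at most $\sigma^2I$. They require the means to be of order $\sigma\sqrt k$ apart, which is optimal for that class; see Diakonikolas, Kane, Lee and Pittas [7]. For templates with small $q$, this means $c\gtrsim kq$ under arbitrary dependence and $cn\gtrsim kq$ under pairwise independence. Neither condition can hold once $k$ is large. Mixtures of translates of one unknown law have also been studied on the real line, for few clusters and symmetric noise [8].

In this paper we ask how far the condition $c>4q$ can be relaxed when the switching is dependent. For equal weights, high dimension and an unrestricted number of templates, the answer is as follows.

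| Switching | Threshold for $c$ |
|---|---|
| Arbitrary dependence | $4q$ if $1/(2q)$ is an integer; always between $4q/(1+2q)$ and $4q$ |
| $r$-wise independent, any fixed $r\ge2$ | $4q(1-2q)$ if $q\le1/4$; $1/2$ if $q\ge1/4$ |
| Independent | $0$, by [3] |

At $q=0.1$, for instance, the three thresholds are $0.4$, $0.32$ and $0$. The condition of [1] is thus much stronger than independent switching requires, but it is the right condition for dependent switching. To our knowledge, no separation condition free of $k$ was known in the first two rows.

The main difficulty in the lower bound is to make two mixtures agree exactly while keeping the switching exactly $r$-wise independent. We do this with a coset of a linear code that carries an $r$-wise independent biased vector and nearly meets the Johnson bound [9]. Linear codes with many words in a small ball were built in [10, 11], but a large number of words does not by itself give independence. Our construction combines three known tools: the code of points and hyperplanes in projective space [12, 13, 14], amplification of distance by parities (see [15]), and the passage from linear to statistical independence [16].

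Section 2 gives the model, the algorithm and the theorems. Sections 3 and 4 develop the argument. Section 5 uses examples to examine the remaining assumptions, and Section 6 lists open questions. Proofs of the lemmas and propositions are collected in the appendix.

## 2 Dependent switching with sharp thresholds

### 2.1 Model and algorithm

Let $\Omega=\{0,1\}^n$, with addition modulo 2. Write $z(s)$ for the $s$-th component of $z$, $|z|$ for its number of ones, and $D(x,y)=|x+y|$.

A mixture consists of templates $P_1,\dots,P_k\in\Omega$, weights $w_1,\dots,w_k$, and a distribution $\nu$ on $\Omega$, called the *switching law*. An example is $x=P_i+Z$, where $i$ is drawn according to the weights and $Z\sim\nu$ is drawn independently of $i$. Different examples are independent. As in [1], all templates share one switching law.

**Definition 1.** A random vector, or its law, is *$r$-wise independent of level $q$* if any $r$ of its components are independent Bernoulli$(q)$ variables. A set of templates is *$c$-separated* if $D(P_i,P_j)\ge cn$ for all $i\ne j$.

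The model of [1] is the case $r=n$. The case $r=1$ allows arbitrary dependence. The goal is exact recovery of the templates, which is the criterion used in the simulations of [1].

Our algorithm follows the plan of [1, 2], which is to produce too many candidates and then prune them, but it is not an EM algorithm. Seeds come from small subsets of examples, as in [17], and the last step is a tournament in the spirit of [18]. The algorithm uses a kernel $H(x;y,y')\in[0,1]$, defined for $D(y,y')<cn/2$ and symmetric in $y,y'$. We write $h(x;y)=H(x;y,y)$. Section 4 specifies the kernel and the other parameters.

**Algorithm 1: Voting and pruning**

*Input:* a batch $X_0$ of $l$ examples, batches $X_1,X_2$ of $m_1$ examples each, an odd integer $b$, and a threshold $\tau$.

1. *Initialization.* For every choice of $b$ examples from $X_0$, take their componentwise majority as a seed.
2. *Voting.* Turn each seed $y$ into the candidate whose $s$-th component is 1 exactly when $\sum_{x\in X_1}h(x;y)(2x(s)-1)>0$.
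3. *Pruning by mass.* Discard each candidate $y$ with $\sum_{x\in X_2}h(x;y)\le\tau w_{\min}m_1$.
4. *Pruning by comparison.* Among the remaining candidates, $y$ *beats* $y'$ if $0<D(y,y')<cn/2$ and
$$\sum_{x\in X_2}H(x;y,y')\,\big(D(x,y')-D(x,y)\big)>0.$$

*Output:* the set of remaining candidates that are not beaten.

### 2.2 Notation

- $q\in(0,1/2)$ is the level of the switching law, and $\rho=1-2q$.
- $c\in(0,1]$ is the separation, and $d=cn$.
- $w_{\min}$ and $\kappa\ge1$ are given bounds with $w_{\min}\le w_i\le\kappa w_{\min}$. In particular, $k\le1/w_{\min}$.
- $\mathbf 1$ is the all-ones vector, and $u_+=\max(u,0)$.
- The threshold function is
$$c_*(q)=\max_{0\le u\le2q}2u(1-u)=\begin{cases}4q(1-2q),&q\le1/4,\\ 1/2,&q\ge1/4.\end{cases}$$

### 2.3 Main results

**Definition 2.** Two $c$-separated sets of the same size are *$c$-twins* under $\nu$ if:

- every member of one is at distance at least $cn/2$ from every member of the other;
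- with equal weights and switching law $\nu$, they generate the same distribution.

Twins rule out even approximate recovery of a single template. Suppose a learner knows $\nu$, sees any number of examples and outputs one vector. For one of the two mixtures, with probability at least $1/2$, this vector is at distance at least $cn/4$ from every template.

**Theorem 1 (lower bounds).** *Fix $q\in(0,1/2)$.*

*a) Let $L=\lceil1/(2q)\rceil$. For every multiple $n$ of $L$, there are $(2/L)$-twins with $k=2^{L-1}$ under a switching law of level $q$.*

*b) Let $0<c<c_*(q)$. There are $\alpha>0$ and $n_0$ such that, for all $n\ge n_0$ and $2\le r\le n^\alpha$, there are $c$-twins with $k\le\exp\big((r\ln n)^{1/\alpha}\big)$ under an $r$-wise independent switching law of level $q$.*

**Theorem 2 (matching upper bounds).** *Consider a $c$-separated mixture whose switching law $\nu$ has level $q$. Assume one of the following, where $A$ is a sufficiently large constant depending only on $q$ and $c$.*

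*a) $c>2(1+\kappa)q$.*

*b) $\nu$ is pairwise independent, $c>c_*(q)$, and $n\ge A\kappa$.*

*c) $\nu$ is pairwise independent, and $n\ge A/w_{\min}$.*

*Then for every $\delta\in(0,1)$, Algorithm 1 outputs exactly $\{P_1,\dots,P_k\}$ with probability at least $1-\delta$, using*
$$m=O\Big(\frac1{w_{\min}}\ln\frac{2n}{\delta w_{\min}}\Big)$$
*examples and time $n\cdot m^{O(1)}$. It does not need to know $\nu$. The implied constants depend only on $q$ and $c$, and in case a) also on $\kappa$.*

For fixed $r$, call $c$ *ambiguous* if, for infinitely many $n$, two different $c$-separated sets of the same size generate the same distribution with equal weights. The two switching laws may differ, but both must be $r$-wise independent of level $q$. Let $c_r(q)$ be the supremum of the ambiguous values.

**Corollary 1.** *For every $q\in(0,1/2)$,*
$$\frac2{\lceil1/(2q)\rceil}\le c_1(q)\le\min(4q,1),\qquad c_r(q)=c_*(q)\quad\text{for all }r\ge2.$$
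*The two bounds on $c_1(q)$ coincide if $1/(2q)$ is an integer or $q\ge1/4$.*

Besides separation, the theorem of [1] requires $n\gtrsim1/w_{\min}$. Under arbitrary dependence, this requirement does not help, because $k$ is constant in Theorem 1a. Under pairwise independence and equal weights, Theorem 2 shows that either it or $c>c_*(q)$ is enough. Theorem 1b shows that one cannot give up both.

### 2.4 Sketch of the proof

For the lower bounds, we take a linear code $C$ and a random vector $U$ in another coset of $C$. The noise switches each one of $U$ with probability $1/2$. An example is then explained equally well by either coset. This requires $U$ to have level $\omega\le2q$.

If $U$ is a random block of a partition, two different values of $U$ are $2\omega n$ apart, which gives $4q$. If $U$ is pairwise independent, two independent values are about $2\omega(1-\omega)n$ apart, which gives $c_*(q)$. The work lies in making the entire linear code keep this distance.

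For the upper bounds, we use that all clusters are translates of one law. A fixed value of $Z$ moves at most one template to within distance less than $d/2$ of a given point. So all the other clusters together disturb a vote no more than a single cluster could, and $k$ drops out of the condition.

## 3 Basic facts

The first two facts concern distances and are standard.

**Proposition 1.** *If $Z$ is pairwise independent of level $q$, then for all $v\in\Omega$ and $\epsilon>0$,*
$$\Pr\Big(\big||Z+v|-qn-\rho|v|\big|>\epsilon n/2\Big)\le\frac1{\epsilon^2n}.$$

**Proposition 2 (Johnson bound [9]).** *Let $0<u<1/2$ and $c>c_*(u)$. A ball of radius $2un$ contains at most $c/(c-c_*(u))$ members of a $c$-separated set.*

The next fact compares one cluster with all the others at once.

**Proposition 3.** *Let $\|z\|$ count the ones of $z$ in a fixed set of components. Suppose that $\|P_i+P_j\|\ge d'>0$ for all $i\ne j$, and put $\psi(z)=(1-2\|z\|/d')_+$. For every $z\in\Omega$:*

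*a) at most one of the numbers $\psi(z+P_j)$ is nonzero;*

*b) for every $i$,*
$$w_i\psi(z)-\sum_{j\ne i}w_j\psi(z+P_i+P_j)\ge w_i\Big(1-(1+\kappa)\frac{\|z\|}{d'}\Big).$$

The right side is affine in the components of $z$, so its expectation is unaffected by dependence among them.

**Lemma 1.** *Let $F$ be a nonzero homogeneous polynomial of degree $Q-1$ in $K\ge1$ variables over $\mathbb F_Q$. Let $p_F$ be the fraction of points of $\mathbb F_Q^K$ where $F\ne0$. Then $p_F\ge2(Q-1)/Q^2$. If $F$ takes only the values 0 and 1, then also $p_F\le1-1/Q$.*

The lower bound is a special case of a theorem of Serre [12] and Sørensen [13], and we include a short proof. It equals $2\omega(1-\omega)$ at $\omega=1/Q$, the density of a hyperplane.

Call a function $\phi:\Omega\to[-1,1]$ *$\gamma$-reliable*, for $\gamma\in(0,1]$, if a random example $x$ satisfies
$$E\phi(x)\ge\gamma\max\big(w_{\min},E|\phi(x)|\big).$$

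**Lemma 2.** *If $\phi$ is $\gamma$-reliable, its sum over $m_1$ independent examples is positive with probability at least $1-\exp(-\gamma^2w_{\min}m_1/4)$.*

## 4 Key steps of the proof

### 4.1 From cosets to twins

**Proposition 4.** *Let $C\subset\Omega$ be a linear subspace. Let $U$ be a random element of a coset $v+C$, and suppose that $U$ is $r$-wise independent of level $\omega\le2q$. Then there is an $r$-wise independent switching law of level $q$ under which $C$ and $v+C$, with equal weights, generate the same distribution.*

It therefore suffices to find a well separated code with such a coset.

### 4.2 A coset at the Johnson bound

**Proposition 5.** *Let $0<c<c_*(q)$. There are $\omega\le2q$, $\alpha>0$ and $n_0$ with the following property. For all $n\ge n_0$ and $2\le r\le n^\alpha$, there is a linear subspace $C\subset\Omega$ such that:*

*a) $cn\le|z|\le(1-c/2)n$ for every nonzero $z\in C$;*

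*b) some random element of $\mathbf 1+C$ is $r$-wise independent of level $\omega$;*

*c) $|C|\le\exp\big((r\ln n)^{1/\alpha}\big)$.*

Together, Propositions 4 and 5 give templates that cannot be told from their negatives.

### 4.3 Initialization

**Proposition 6.** *Let $\eta\in(0,1)$, and let $b$ be the least odd integer with $b\ge2\rho^{-2}\ln(2/\eta)$. Put*
$$N=\Big\lceil\log_2\frac4{\delta w_{\min}}\Big\rceil,\qquad l=\Big\lceil\frac{8bN}{w_{\min}}\Big\rceil.$$
*For any switching law of level $q$, with probability at least $1-\delta/2$, every template has a seed within distance $\eta n$.*

### 4.4 Voting and pruning

The decisions that matter in Steps 2–4 are signs of sums of the following functions of $x$. All take values in $[-1,1]$.

- **(T1)** $h(x;y)(-1)^{x(s)+P_i(s)}$, where $D(y,P_i)\le\eta n$ and $1\le s\le n$.
- **(T2)** $h(x;P_i)-\tau w_{\min}$.
- **(T3)** $\tau w_{\min}-h(x;y)$, where $D(y,P_j)\ge d/2$ for all $j$.
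- **(T4)** $H(x;P_i,y)\,\dfrac{D(x,y)-D(x,P_i)}{D(y,P_i)}$, where $0<D(y,P_i)<d/2$.

**Proposition 7.** *In case a) of Theorem 2, put $\theta=1-2(1+\kappa)q/c>0$, and choose*
$$H(x;y,y')=\frac{\big(d-D(x,y)-D(x,y')\big)_+}{d-D(y,y')},\qquad\tau=\frac\kappa{1+\kappa},\qquad\eta=\frac{\theta c}{4(1+\kappa)}.$$
*Then (T1)–(T4) are $\gamma$-reliable with $\gamma=\theta/(1+\kappa)^2$.*

This kernel depends on $x$ only through the components where $y$ and $y'$ agree. The components where they differ decide the comparison.

For cases b) and c), fix $\epsilon\in(0,\rho c/4]$ depending only on $q$ and $c$.

- In case b), take $\epsilon$ small enough that $c>c_*(q+\epsilon)$. Put $J=c/(c-c_*(q+\epsilon))$, and require $A\ge12J/(\rho\epsilon^2)$.
- In case c), require $A\ge6/(\rho\epsilon^2)$.

**Proposition 8.** *In cases b) and c), $\Pr(|Z|>(q+\epsilon/2)n)\le\rho/6$. Moreover, for every $y\in\Omega$,*
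$$\sum_{j:\,D(P_j,y)\ge d/2}w_j\Pr\big(D(P_j+Z,y)\le(q+\epsilon)n\big)\le\frac{\rho\,w_{\min}}6.$$

Thus the distant templates, however many there are, cannot jointly imitate a cluster at $y$.

**Proposition 9.** *In cases b) and c), let $H(x;y,y')$ be the indicator of $\min(D(x,y),D(x,y'))\le(q+\epsilon)n$, and choose $\tau=1/2$ and $\eta=\epsilon/2$. Then (T1)–(T4) are $\gamma$-reliable with $\gamma=\rho/6$.*

The main results follow from these propositions.

*Proof of Theorem 1.* a) Divide the components into $L$ blocks of equal size. Let $C$ consist of the indicators of unions of an even number of blocks, and let $v$ be the indicator of one block. Both $C$ and $v+C$ are $(2/L)$-separated, and the distance between them is $n/L$. The indicator $U$ of a uniformly random block lies in $v+C$ and has level $1/L\le2q$. Apply Proposition 4 with $r=1$.

b) Take $C$ from Proposition 5. By its part a), both $C$ and $\mathbf 1+C$ are $c$-separated, and the distance between them is at least $cn/2$. Apply Proposition 4 with $v=\mathbf 1$. $\Box$

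*Proof of Theorem 2.* Take $H,\tau,\eta,\gamma$ from Proposition 7 or 9, and $b,l$ from Proposition 6. Set
$$m_1=\Big\lceil\frac4{\gamma^2w_{\min}}\ln\frac{2\big((n+1)/w_{\min}+l^b\big)}\delta\Big\rceil.$$
With probability at least $1-\delta/2$, each $P_i$ has a seed $y_i$ within distance $\eta n$. Condition on such an $X_0$.

On $X_1$, consider the $kn$ functions (T1) for the seeds $y_i$. On $X_2$, consider the $k$ functions (T2), and one more function for each candidate that is not a template. If the candidate is at distance at least $d/2$ from all templates, take (T3). Otherwise take (T4) for the unique template at distance less than $d/2$.

Each of these functions is chosen independently of the batch on which it is summed, and there are at most $k(n+1)+l^b$ of them. By Lemma 2, all the sums are positive with probability at least $1-\delta/2$.

On this event, (T1) shows that Step 2 turns $y_i$ into $P_i$, and (T2) shows that $P_i$ survives Step 3. By (T3), every other survivor is at distance less than $d/2$ from a template, and by (T4) that template beats it. The sum in Step 4 is antisymmetric, so no template is beaten. The output is therefore $\{P_1,\dots,P_k\}$.

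The number of examples is $l+2m_1$, which has the stated order. The running time is $O(l^{2b}m_1n)$. $\Box$

*Proof of Corollary 1.* The lower bounds are Theorem 1. For the upper bounds, apply Theorem 2a or 2b with $\kappa=1$, $w_{\min}=1/k$ and $\delta=1/3$. On a given distribution, the algorithm cannot output two different sets each with probability at least $2/3$. $\Box$

## 5 Examples

Three examples show that the other features of Theorem 2a are also needed.

### 5.1 Unequal weights

The separation must grow linearly with $\kappa$. Arrange the components in an $L\times L$ grid with $L$ even. Let $C$ consist of the sums of an even number of rows and an even number of columns. Fix a row $R$ and a column $S$.

The only linear relation among the rows and columns is that all of them sum to zero. Hence $C$, $R+C$, $S+C$ and $R+S+C$ are distinct cosets. A sum of $i$ rows and $j$ columns has $i(L-j)+j(L-i)$ ones, which is either zero or at least $L$. So the union of the four cosets is $c$-separated with $c=1/L$.

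Put $\lambda=1/(1+\kappa)$. The first mixture spreads weight $1-\lambda$ evenly over $C$ and weight $\lambda$ evenly over $R+C$. Its noise switches a uniformly random column with probability $\lambda$, and nothing otherwise. The second mixture is its transpose.

Both mixtures give the four cosets the masses $(1-\lambda)^2$, $\lambda(1-\lambda)$, $\lambda(1-\lambda)$ and $\lambda^2$, spread evenly. Both have weight ratio $\kappa$ and level $q=\lambda/L$. Recovery is therefore impossible at $c=(1+\kappa)q$, which is within a factor 2 of Theorem 2a for every $\kappa$.

### 5.2 Switching laws that depend on the template

If each template has its own switching law, no condition of the form $c>\mathrm{const}\cdot q$ suffices. Take a $\frac12$-separated set of $k+2$ vectors that is closed under complementation, such as some rows of a Hadamard matrix and their negatives. Remove a pair $v,\mathbf 1+v$, and use the other vectors as equally weighted templates.

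Let each template produce $v$ and $\mathbf 1+v$ with probability $q=1/(k+2)$ each, and itself otherwise. Every component is then switched with probability $q$. The examples are uniform on the $k+2$ vectors, whichever pair was removed. Here $c/q=(k+2)/2$.

### 5.3 The number of examples

The order $k\ln(nk)$ is necessary even with independent switching and known memberships. Take equally weighted templates that are already separated by their first $n/2$ components, and draw their other components uniformly at random.

If $P_i$ has $N_i$ examples, the Bayes rule errs on each of its random components with probability at least $q^{N_i}/2$. Given the memberships, these errors are independent. By convexity, the probability of exact recovery is at most
$$E\exp\Big(-\frac n4\sum_iq^{N_i}\Big)\le\exp\Big(-\frac{nk}4\,q^{m/k}\Big).$$
Success with probability $1/2$ therefore requires $m\ge k\ln(nk/4)/\ln(1/q)$.

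## 6 Discussion

Two of the extensions proposed in [1], weaker separation and dependent switching, limit each other. For equal weights, the independence assumption can be removed at no cost in separation. Once it is removed, the constant 4 is optimal. When the number of templates is unrestricted, independence of any fixed order, or even of order $n^{o(1)}$, gains only the factor $1-2q$ for $q\le1/4$.

Several questions remain open. When $q<1/4$ and $1/(2q)$ is not an integer, our bounds on $c_1(q)$ differ by $O(q^2)$. For fixed $r$, Theorem 1b uses quasi-polynomially many templates, whereas Theorem 2c shows only that order $n$ are needed. We do not know the threshold when $r$ is a constant fraction of $n$. Finally, the exponent in our running time grows as $c$ approaches the threshold, and we have not shown that an EM algorithm reaches it.

## Appendix: Proofs

*Proof of Proposition 1.* The components of $Z+v$ are pairwise independent. They have mean $q$ where $v(s)=0$ and mean $1-q$ where $v(s)=1$. Their sum has mean $qn+\rho|v|$ and variance $nq(1-q)\le n/4$. Apply Chebyshev's inequality. $\Box$

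*Proof of Proposition 2.* Translate the center of the ball to 0, and suppose that it contains $N\ge1$ members. Let $p_s$ be the fraction of them with a one in component $s$. The average $\bar p$ of the $p_s$ is at most $2u$. Averaging the relative distance over all $N^2$ ordered pairs and using concavity gives
$$\Big(1-\frac1N\Big)c\le\frac1n\sum_s2p_s(1-p_s)\le2\bar p(1-\bar p)\le c_*(u).$$
Solving for $N$ gives the bound. $\Box$

*Proof of Proposition 3.* a) Two nonzero terms would give two templates at $\|\cdot\|$-distance less than $d'/2$ from $z$, and hence less than $d'$ from each other.

b) Put $u=\|z\|/d'$. For $j\ne i$ we have $\|z+P_i+P_j\|\ge(1-u)d'$, so
$$\psi(z+P_i+P_j)\le\min\big(1,(2u-1)_+\big).$$
If $u\le1/2$, the left side of b) equals $w_i(1-2u)$, which suffices because $\kappa\ge1$.

If $u>1/2$, then a) and $w_j\le\kappa w_i$ show that the left side is at least $-\kappa w_i\min(1,2u-1)$. This exceeds the right side by $w_i(\kappa-1)(1-u)\ge0$ when $u\le1$, and by $w_i(1+\kappa)(u-1)\ge0$ when $u\ge1$. $\Box$

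*Proof of Lemma 1.* We use the Schwartz–Zippel lemma: a nonzero polynomial of degree at most $t<Q$ over $\mathbb F_Q$ is nonzero on at least a fraction $1-t/Q$ of the points. Applied to $1-F$, it gives the upper bound. We prove the lower bound by induction on $K$.

Suppose first that $F$ restricts to the zero polynomial on some hyperplane through the origin. This always happens when $K=1$. After a linear change of variables, $F=y_1G$ with $G$ nonzero and homogeneous of degree $Q-2$. Fixing a nonzero value of $y_1$ keeps the monomials of $G$ distinct, so it leaves a nonzero polynomial of degree at most $Q-2$. Hence $p_F\ge\frac{Q-1}Q\cdot\frac2Q$.

Otherwise, by induction, every hyperplane through the origin contains at least $2(Q-1)Q^{K-3}$ points where $F\ne0$. Each such point is a nonzero vector, so it lies in a uniformly random hyperplane through the origin with probability $(Q^{K-1}-1)/(Q^K-1)\le1/Q$. Thus there are at least $2(Q-1)Q^{K-2}$ such points in all. $\Box$

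*Proof of Lemma 2.* Since $e^{-u}\le1-u+u^2$ for $|u|\le1$, and $\phi^2\le|\phi|$,
$$Ee^{-\gamma\phi/2}\le1-\frac\gamma2E\phi+\frac{\gamma^2}4E|\phi|\le1-\frac\gamma4E\phi\le e^{-\gamma^2w_{\min}/4}.$$
Multiply over the examples and apply Markov's inequality. $\Box$

*Proof of Proposition 4.* Put $\pi=(q-\omega/2)/(1-\omega)\in[0,1/2)$. Given $U$, draw the components of $Z$ independently. Let $Z(s)=1$ with probability $1/2$ if $U(s)=1$, and with probability $\pi$ if $U(s)=0$.

Each $Z(s)$ depends only on $U(s)$ and on its own independent randomness. So $Z$ is $r$-wise independent, and its level is $\omega/2+(1-\omega)\pi=q$. Let $\nu$ be its law.

Given $U$, the vector $Z+U$ has the same law as $Z$, because adding $U$ flips only independent fair bits. Let $P$ be uniform on $C$ and independent of $(U,Z)$. Then $P+Z$ has the same law as $(P+U)+Z$.

Given $(U,Z)$, the vector $P+U$ is uniform on $v+C$. It is therefore independent of $Z$, and $(P+U)+Z$ is an example from the mixture with templates $v+C$ and switching law $\nu$. $\Box$

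*Proof of Proposition 5.*

**Constants.** Put $\beta_0=\sqrt{1-2c}\in(0,1)$. The hypothesis $c<c_*(q)$ says that $(1-4q)_+<\beta_0$. Choose $Q=2^g\ge4$ so large that $(1-2/Q)^2\beta_0\ge(1-4q)_+$. Let $M$ be the least positive odd integer such that
$$\beta:=(1-2/Q)^M<\beta_0.$$
Then $(1-2/Q)^{M-2}\ge\beta_0$, so $\beta\ge(1-4q)_+$. Define
$$\omega=\frac{1-\beta}2\le2q,\qquad\zeta=\frac12\Big(\frac{1-\beta^2}2-c\Big)>0,\qquad\alpha=\frac1{2g}.$$
These depend only on $q$ and $c$. Given $n$ and $r\le n^\alpha$, let
$$K=\lceil rM\log_Q(nMQ)\rceil+1.$$
Then $K^g=O((r\ln n)^g)=o(n)$, uniformly in $r$.

**A small space of polynomials.** For $a\in\mathbb F_Q^K$, define
$$F_a(y)=\Big(\sum_{t=1}^Ka_ty_t\Big)^{Q-1}=\prod_{i=0}^{g-1}\Big(\sum_{t=1}^Ka_t^{2^i}y_t^{2^i}\Big).$$
Its value is 0 if $\langle a,y\rangle=0$, and 1 otherwise. Let $V$ be the $\mathbb F_2$-span of these polynomials. Every nonzero $F\in V$ is homogeneous of degree $Q-1$ and takes only the values 0 and 1.

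The product formula shows that all members of $V$ are supported on one set of at most $K^g$ monomials. Hence $|V|\le Q^{K^g}$. By Lemma 1, every nonzero $F\in V$ satisfies
$$-(1-2/Q)\le1-2p_F\le(1-2/Q)^2.\tag{1}$$

**The code.** Draw independent uniform points $y_{s,i}\in\mathbb F_Q^K$ for $1\le s\le n$ and $1\le i\le M$. For $F\in V$, define $W_F\in\Omega$ by
$$W_F(s)=\sum_{i=1}^MF(y_{s,i}).$$
The set $C=\{W_F:F\in V\}$ is a linear subspace. The bound on $|V|$ gives c) for large $n$.

**Distances.** Fix a nonzero $F\in V$. The components of $W_F$ are independent, with mean $\frac12\big(1-(1-2p_F)^M\big)$. Since $M$ is odd, (1) places this mean between
$$\frac{1-\beta^2}2=c+2\zeta\qquad\text{and}\qquad\frac{1+\beta}2\le1-\frac{1-\beta^2}4=1-\frac c2-\zeta.$$
By Hoeffding's inequality and a union bound, a) fails with probability at most $2Q^{K^g}e^{-2\zeta^2n}$. This is less than $1/2$ for large $n$.

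**Independence.** A given set of $rM$ of the points $y_{s,i}$ is linearly dependent over $\mathbb F_Q$ with probability at most $Q^{rM-K}$. The probability that some such set is dependent is therefore at most $(nMQ)^{rM}Q^{-K}\le1/4$. So we can fix the points in such a way that a) holds and any $rM$ of them are linearly independent.

Now draw $a$ uniformly from $\mathbb F_Q^K$, and set $U=\mathbf 1+W_{F_a}\in\mathbf 1+C$. For any $r$ values of $s$, the $rM$ inner products $\langle a,y_{s,i}\rangle$ are independent and uniform on $\mathbb F_Q$. The corresponding $r$ components of $U$ are therefore independent. Finally, because $M$ is odd,
$$E(-1)^{U(s)}=-(2/Q-1)^M=\beta.$$
So $U$ has level $\omega$, which proves b). $\Box$

*Proof of Proposition 6.* Take $b$ independent examples from $P_i$. By Hoeffding's inequality, their majority is wrong in a given component with probability at most $e^{-b\rho^2/2}\le\eta/2$. This uses only independence between examples. By Markov's inequality, the majority is within distance $\eta n$ of $P_i$ with probability at least $1/2$.

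The number of examples of $P_i$ in $X_0$ has mean at least $8bN$. By the Chernoff bound, it is less than $bN$ with probability at most $e^{-bN}\le2^{-N}$. Otherwise, given the memberships, we can form $N$ disjoint groups of size $b$, and all of them fail with probability at most $2^{-N}$. A union bound over the templates gives failure probability at most $2k\,2^{-N}\le\delta/2$. $\Box$

*Proof of Proposition 7.* We write expectations as $E\phi(x)=E_Z\sum_jw_j\phi(P_j+Z)$, with the same $Z$ in every term. Note that $4q<c\le1$ and $2q/c=(1-\theta)/(1+\kappa)$.

For (T1)–(T3), use Proposition 3 with all the components and $d'=d$. Then $h(x;y)=\psi(x+y)$, and part a) gives $Eh(x;y)\le\kappa w_{\min}$ for every $y$.

**(T1).** Put $z=Z+P_i+y$, so that $E|z|\le(q+\eta)n$. The term $j=i$ equals $w_i\psi(z)(1-2Z(s))$, which is at least $w_i\psi(z)-2w_iZ(s)$. Every other term is at least $-w_j\psi(z+P_i+P_j)$. By Proposition 3b,
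$$E\phi\ge w_i\Big(1-2q-(1+\kappa)\frac{q+\eta}c\Big)=w_i\Big(\frac12-2q+\frac\theta4\Big)\ge\frac{\theta w_{\min}}4.$$
Also $E|\phi|\le\kappa w_{\min}$. This suffices because $4\kappa\le(1+\kappa)^2$.

**(T2).** The term $j=i$ alone gives
$$Eh(x;P_i)\ge w_i\Big(1-\frac{2q}c\Big)\ge\Big(\tau+\frac\theta{1+\kappa}\Big)w_{\min}.$$
So $E\phi\ge\theta w_{\min}/(1+\kappa)$, while $E|\phi|\le(1+\kappa)w_{\min}$.

**(T3).** For every $j$ we have $|Z+P_j+y|\ge d/2-|Z|$, so $\psi(Z+P_j+y)\le2|Z|/d$. At most one of these terms is nonzero. Hence
$$Eh(x;y)\le\kappa w_{\min}\frac{2q}c=\tau(1-\theta)w_{\min}.$$
Again $E\phi\ge\theta w_{\min}/(1+\kappa)$ and $E|\phi|\le(1+\kappa)w_{\min}$.

**(T4).** Let $T$ be the set of components where $y$ and $P_i$ differ, and let $t=|T|<d/2$. Use Proposition 3 with the components outside $T$ and $d'=d-t$. Since $D(x,y)+D(x,P_i)=t+2\|x+P_i\|$, we have
$$H(x;P_i,y)=\psi(x+P_i).$$
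In particular, $E|\phi|\le\kappa w_{\min}$.

The second factor in (T4) lies in $[-1,1]$. At $x=P_i+Z$ it equals $1-\frac2t\sum_{s\in T}Z(s)$. Arguing as for (T1), with $E\|Z\|=q(n-t)$, we obtain
$$E\phi\ge w_i\Big(1-2q-(1+\kappa)q\,\frac{n-t}{d-t}\Big).$$
Because $n\ge d$, the ratio $(n-t)/(d-t)$ is nondecreasing in $t$, so it is at most $2/c-1$. Therefore $E\phi\ge w_i(\theta+(\kappa-1)q)\ge\theta w_{\min}$. $\Box$

*Proof of Proposition 8.* Put $p=1/(\epsilon^2n)$. In both cases $p\le\rho/6$, so the first claim follows from Proposition 1.

If $D(P_j,y)\ge d/2$, then $D(P_j+Z,y)$ has mean at least $qn+\rho d/2\ge(q+2\epsilon)n$. By Proposition 1, each probability in the sum is at most $p$. In case c), the sum is then at most $p\le\rho w_{\min}/6$.

In case b), split the sum into two parts. By Proposition 2, at most $J$ templates lie within distance $2(q+\epsilon)n$ of $y$. They contribute at most $J\kappa w_{\min}p$.

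For any other template, the event $D(P_j+Z,y)\le(q+\epsilon)n$ forces $|Z|>(q+\epsilon)n$, which has probability at most $p$. For each value of $Z$, the event holds for at most $J$ indices $j$, by Proposition 2 applied to a ball centered at $y+Z$. So these templates also contribute at most $J\kappa w_{\min}p$.

The total is at most $2J\kappa w_{\min}p\le\rho w_{\min}/6$. $\Box$

*Proof of Proposition 9.* In (T1) and (T4), every $P_j$ with $j\ne i$ is at distance at least $d/2$ from both $y$ and $P_i$. Since $H(x;P_i,y)\le h(x;P_i)+h(x;y)$, Proposition 8 shows that these templates contribute at most $\rho w_{\min}/3$ to $E|\phi|$.

For $x=P_i+Z$, the kernel equals 1 whenever $|Z|\le(q+\epsilon/2)n$, and this fails with probability at most $\rho/6$. The factor that multiplies the kernel lies in $[-1,1]$ and has mean $\rho$. Hence, for both (T1) and (T4),
$$E\phi\ge\frac{5\rho}6w_i-\frac\rho3w_{\min}\ge\frac\rho2w_i,\qquad E|\phi|\le2w_i.$$

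For (T2), Proposition 8 gives $\frac56w_i\le Eh(x;P_i)\le w_i+\frac16w_{\min}$. So $E\phi\ge w_i/3$ and $E|\phi|\le2w_i$.

For (T3), it gives $Eh(x;y)\le w_{\min}/6$. So $E\phi\ge w_{\min}/3$ and $E|\phi|\le w_{\min}$. $\Box$
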